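# Trans-Causalizing beyond NAT Models: A Tight Quasi-Polynomial Bound for Arbitrary Causal Interaction Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trans-causalization converts a Non-Impeding Noisy-AND Tree (NAT) model over $n$ causes into a tree-shaped Bayesian network segment with small auxiliary variables. However, NAT models express only those patterns of pairwise reinforcing and undermining that form a cograph. We determine the cost of removing this restriction for binary variables. Given an interaction graph and single-causal probabilities, we allow any table in which two groups of causes interact as their cross pairs do, whenever those pairs agree. Some such table always has a segment with a junction tree of size $n^{O(\log n)}$. This is optimal: for some graphs, with single-causals $n^{-\log n}$ and $1-n^{-\log n}$, every such table needs size $n^{\Omega(\log n)}$, even if negative potentials are allowed. For any two fixed, distinct single-causal values, Bayesian network segments obey the same worst-case bound up to a factor $2^{O(\log^* n)}$ in the exponent. For such values, tree-shaped segments can require $2^{\Omega(n)}$ auxiliary states, and the worst-case size at a fixed tree-width $w\ge3$ is $2^{n^{\Theta(1/w)}}$. All bounds are unconditional. (Keywords: Bayesian networks, Causal independence models, Lower bounds)**

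## I. Introduction

A Bayesian network (BN) [1] quantifies the dependence of an effect on its $n$ causes by a conditional probability table (CPT), whose size is exponential in $n$. Local models such as noisy-OR replace the table by a few parameters and a rule for combining them. Auxiliary variables can then split the family into small families, on which standard inference is efficient [2], [3].

NAT models [4] allow causes to reinforce or undermine each other, individually and in groups. They can be prepared for inference by multiplicative factorization [5], which uses potentials with negative values. Xiang and Loker [6] introduced the alternative of *trans-causalization*, which replaces a NAT model exactly by a tree-shaped BN segment. For binary variables, its auxiliary variables have at most three values, and its junction tree has size $O(n)$.

The pairwise interactions of a NAT model form a cograph [7]. An expert or a data set can easily produce a pattern that is not a cograph, and existing methods then extract a NAT that departs from the pattern [8]. One might hope that a better local model would respect every pattern and still admit an efficient trans-causalization.

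We show that no model does so at polynomial cost, and we find the optimal cost. Three features of the result are worth noting.

First, the lower bounds hold for all quantitative models at once. Earlier bounds on representations with auxiliary variables, such as those by tensor rank [9] and by communication complexity [10], concern a given function. Here the modeler may choose the table, subject only to the single-causals and to qualitative inequalities that every NAT model satisfies.

Second, the optimal junction tree size is $n^{\Theta(\log n)}$ in the worst case. The upper bound holds for every interaction graph and all single-causals. The matching lower bound uses single-causals close to 0 and 1, and a slightly weaker one holds for any two fixed, distinct values.

Third, the upper bound requires giving up the shape of trans-causalized segments. Tree-shaped segments can need exponentially large domains, and no fixed tree-width achieves quasi-polynomial size.

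The proofs draw on known techniques. The link between covers by rectangles and protocols of length $O(\log^2 n)$ is due to Aho, Ullman and Yannakakis [11], and it underlies both our construction and our reduction. The use of several scans resembles sink finding in streamed tournaments [12]. Random labeling of the lines of a finite plane comes from vertex Ramsey theory [13]. Other sources are credited where they are used.

Section II gives background, and Section III states the problem and summarizes the bounds. Section IV presents the construction. Section V treats tree-shaped segments. Section VI reduces communication problems to interaction graphs, and Section VII derives the general lower bounds. Section VIII concludes. Proofs that are not in the text are in the Supplementary Materials.

## II. Background on NAT Models

The effect $e$ and the causes $C=\{c_1,\dots,c_n\}$ are binary. We identify a configuration of the causes with its set $X$ of active causes. A *table* is a function $f:2^C\to[0,1]$, where $f(X)$ is the probability that $e$ is active. The values $p_c=f(\{c\})$ are the *single-causals*. Logarithms are to base 2, and $\log^*$ is the iterated logarithm.

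A NAT is a tree of gates whose leaves are the causes. Only inputs that involve an active cause take part in a gate, and $f(\emptyset)=0$. A *direct* gate multiplies the success probabilities of these inputs, and expresses undermining. A *dual* gate multiplies their failure probabilities, and expresses reinforcing. The *interaction graph* joins two causes if their closest common gate is dual. The graphs obtained in this way are exactly the cographs.

In a NAT model, groups inherit the interaction of their members. Suppose that $X$ and $Y$ are disjoint and nonempty, and that all pairs across them are adjacent. Delete all other causes, remove gates with fewer than two inputs, and merge adjacent gates of equal type. The causes feeding a direct gate are connected in the complement graph. Hence the output gate is dual, and each of its inputs lies within $X$ or within $Y$. It follows that
$$1-f(X\cup Y)=(1-f(X))(1-f(Y)).$$
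Symmetrically, if no cross pair is adjacent, then $f(X\cup Y)=f(X)f(Y)$.

## III. Beyond NAT Models: Motivation & Overview

Suppose that $c_1c_2$, $c_2c_3$ and $c_3c_4$ are the only reinforcing pairs among four causes. This path is not a cograph, so no NAT expresses it. To cover such cases, we drop the product formulas and keep only the inequalities that define reinforcing and undermining [6, Def. 1].

*Definition 1:* Let $G$ be any graph on $C$, and let $0<p_c<1$ for each cause $c$. A table $f$ is *admissible* if $f(\emptyset)=0$, $f(\{c\})=p_c$ for each $c$, and the following hold for all disjoint nonempty $X,Y\subseteq C$.

- If all pairs across $X$ and $Y$ are adjacent, then $f(X\cup Y)\ge f(X)$.
- If no pair across $X$ and $Y$ is adjacent, then $f(X\cup Y)<f(X)$.

Our lower bounds need less. A table is *weakly admissible* if, whenever $c\in X$,
$$f(X)\ge p_c\quad\text{if $c$ is adjacent to all other members of $X$},\tag{1}$$
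$$f(X)\le p_c\quad\text{if $c$ is adjacent to no other member of $X$}.\tag{2}$$
Every admissible table is weakly admissible.

*Definition 2:* A *factorization* of $f$ is a finite set of real-valued potentials over $C$, $e$ and auxiliary variables. Their product, summed over the auxiliary variables, must equal $P(e|C)$. All domains are finite and have at least two values.

A factorization is a *BN segment* if its potentials are the CPTs of $e$ and of the auxiliary variables in a DAG in which the causes are roots. A BN segment is *tree-shaped* if each variable has at most two parents, and each variable other than $e$ has exactly one child.

A *junction tree* is a tree of clusters with the running intersection property, in which each variable, and the scope of each potential, lies in some cluster. Its *width* is the largest number of variables in a cluster, minus one. Its *cost* is the total number of configurations of its clusters.

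In these terms, [6] shows that when $G$ is a cograph, some admissible table has a tree-shaped segment of cost $O(n)$. Table I gives the worst case over all graphs, when the table, the segment and the junction tree are all chosen optimally. The upper bounds hold for all single-causals in $(0,1)$.

**TABLE I. SUMMARY OF BOUNDS ON THE LOGARITHM OF COST**

| Representation | Upper bound | Lower bound | Single-causals in lower bound |
|---|---|---|---|
| Tree-shaped segment | $O(n)$ | $\Omega(n)$ | any two fixed values |
| BN segment, fixed width $w\ge3$ | $O(n^{2/\lfloor w/3\rfloor}\log n)$ | $\Omega(n^{1/(3w+12)})$ | any two fixed values |
| Any BN segment | $O(\log^2n)$ | $\log^2n/2^{O(\log^*n)}$ | any two fixed values |
| Any factorization | $O(\log^2n)$ | $\Omega(\log^2n)$ | $n^{-\log n}$, $1-n^{-\log n}$ |

Each hard instance is a *split graph*, consisting of a clique $H$ and an independent set $C\setminus H$. Causes in $H$ have single-causal $\beta$, and the others have single-causal $\alpha$, where $0<\alpha<\beta<1$. We write $\gamma=\beta-\alpha$.

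## IV. Trans-Causalization of Arbitrary Interaction Graphs

Call a set of causes a *join* if it can be split into two nonempty parts with all cross pairs adjacent. Call it a *union* if it can be so split with no cross pair adjacent. A *switch* is a function $b:2^C\to\{0,1\}$ that equals 1 on joins and 0 on unions. Its other values are arbitrary.

A switch selects one gate for all active causes. Put $f_b(\emptyset)=0$ and, for nonempty $X$,
$$f_b(X)=\begin{cases}1-\prod_{c\in X}(1-p_c),& b(X)=1,\\[2pt] \prod_{c\in X}p_c,& b(X)=0.\end{cases}\tag{3}$$

*Lemma 1:* For every switch $b$, the table $f_b$ is admissible.

We compute a switch by scanning the causes several times. A scan starts from disjoint sets $A,B\subseteq C$, and has an integer parameter $M\ge1$. If $A$ or $B$ is empty, it leaves both unchanged. Otherwise, it sets $A^\circ=A$ and $B^\circ=B$, and visits the active causes in order.

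- If $v\in A$ has at least $|B|/M$ neighbors in $B^\circ$, it records $v$ and deletes these neighbors from $B^\circ$.
- If $u\in B$ has at least $|A|/M$ non-neighbors in $A^\circ$, it records $u$ and deletes these non-neighbors from $A^\circ$.

At the end, it returns
$$A'=\{v\in A^\circ: v\text{ has fewer than }|B|/M\text{ neighbors in }B^\circ\},$$
$$B'=\{u\in B^\circ: u\text{ has fewer than }|A|/M\text{ non-neighbors in }A^\circ\}.$$

Lemma 2 shows that a scan needs little memory, shrinks the sets, and retains the causes that witness a join or a union.

*Lemma 2:* Let $X$ be the active set.

(a) A scan records at most $2M$ causes. Given $A$ and $B$, the recorded set determines the current $A^\circ,B^\circ$ and the final $A',B'$.

(b) $|A'||B'|\le 2|A||B|/M$.

(c) If $v\in X\cap A$ is adjacent to all of $X\cap B$, then $v\in A'$. If $u\in X\cap B$ is adjacent to none of $X\cap A$, then $u\in B'$.

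Theorem 1 turns $r$ scans into a BN segment.

*Theorem 1:* For every graph on $n\ge2$ causes, all single-causals in $(0,1)$, and every integer $r\ge1$, some admissible table has a BN segment with a junction tree of width at most $3r$ and cost
$$2^{O(r\,n^{2/r}\log n)}.$$
In particular, $r=\lceil\log n\rceil$ gives cost $n^{O(\log n)}$.

## V. Lower Bound for Tree-Shaped Segments

Any table has a tree-shaped segment of cost $2^{O(n)}$, namely a chain that records the active set. Theorem 2 shows that, for some graphs, this is optimal up to the constant in the exponent.

*Theorem 2:* For every $n\ge32$, there is a split graph on $n$ causes with the following property. For all $0<\alpha<\beta<1$, every tree-shaped segment of every weakly admissible table has an auxiliary variable with $2^{\Omega(\gamma^2n)}$ values.

The graph has four classes arranged in a cycle. Whatever the tree, some auxiliary variable lies downstream of many causes of one class, but not of many causes of the next. That variable must then solve the index problem of one-way communication [14].

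## VI. From Communication Problems to Interaction Graphs

A general segment can pass information in both directions, and its designer chooses which causes are separated. Lemma 3 extracts a two-player computation from any junction tree. It adapts the usual separator argument (cf. [10]).

*Lemma 3:* Let a factorization of $f$ have a junction tree of width $w$ and cost $K$. Let $H,L\subseteq C$ be disjoint, with $|H|\ge2$. Then $C$ has a partition $(C_A,C_B)$ such that $|C_A\cap H|\ge|H|/3$, $|C_B\cap L|\ge|L|/2$, and the following hold.

(a) The matrix $f(X\cup Y)$, indexed by $X\subseteq C_A$ and $Y\subseteq C_B$, has rank at most $K$.

(b) If the factorization is a BN segment, two randomized players holding $X$ and $Y$ can output 1 with probability $f(X\cup Y)$. They use a fixed schedule of at most $w+2$ messages, with at most $2\log K+1$ bits in total.

Lemma 4 builds a graph that displays a prescribed pattern across every such partition.

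*Lemma 4:* Let $n$ be sufficiently large, $s=\lfloor n^{1/3}\rfloor$, and $T\in\{0,1\}^{s\times s}$. There is a split graph on $n$ causes, with clique $H$ of size at least 2 and a set $L\subseteq C\setminus H$, that has the following property. Whenever $H'\subseteq H$ and $L'\subseteq L$ satisfy $|H'|\ge|H|/3$ and $|L'|\ge|L|/2$, there are distinct $v_1,\dots,v_s\in H'$ and $u_1,\dots,u_s\in L'$ such that $v_i$ is adjacent to $u_j$ iff $T_{ij}=1$.

Now let $F(x,y)$ be a nonconstant Boolean function on a finite product set. A *rectangle* is a set $P\times Q$ of inputs. We say that $F$ is *$s$-coverable* if each of $F^{-1}(1)$ and $F^{-1}(0)$ is a union of at most $s$ rectangles. Theorem 3 shows that the two qualitative conditions (1) and (2) can force a table to compute any such function.

*Theorem 3:* Let $n$ be sufficiently large, and let $F$ be $n^{1/3}$-coverable. There is a split graph on $n$ causes such that the following holds for all $0<\alpha<\beta<1$. Suppose that a factorization of a weakly admissible table has a junction tree of width $w$ and cost $K$. Then:

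(a) Some matrix with entries in $[0,1]$ and rank at most $K$ is at least $\beta$ where $F=1$, and at most $\alpha$ where $F=0$.

(b) If the factorization is a BN segment, $F$ has a randomized protocol with error at most $1/3$, at most $w+2$ messages, and $O(\gamma^{-2}\log K)$ bits.

*Proof:* Put $s=\lfloor n^{1/3}\rfloor$. Repeating rectangles if necessary, write
$$F^{-1}(1)=\bigcup_{i=1}^{s}P_i\times Q_i,\qquad F^{-1}(0)=\bigcup_{j=1}^{s}P'_j\times Q'_j.$$
Set $T_{ij}=1$ iff $Q_i\cap Q'_j\ne\emptyset$, and take the graph of Lemma 4.

Given the junction tree, take the partition of Lemma 3. By Lemma 4, we can choose $v_1,\dots,v_s\in C_A\cap H$ and $u_1,\dots,u_s\in C_B\cap L$ that display $T$. Define
$$X(x)=\{v_i:x\in P_i\},\qquad Y(y)=\{u_j:y\in Q'_j\}.$$
All other causes are inactive.

Suppose that $F(x,y)=1$, say $(x,y)\in P_i\times Q_i$. Then $v_i$ is active. For every $u_j\in Y(y)$ we have $y\in Q_i\cap Q'_j$, so $v_i$ is adjacent to $u_j$. It is also adjacent to the rest of $X(x)$, since $H$ is a clique. By (1), $f(X(x)\cup Y(y))\ge\beta$.

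Suppose that $F(x,y)=0$, say $(x,y)\in P'_j\times Q'_j$. Then $u_j$ is active. For every $v_i\in X(x)$ we have $x\in P_i\cap P'_j$. The rectangles $P_i\times Q_i$ and $P'_j\times Q'_j$ are disjoint, so $Q_i\cap Q'_j=\emptyset$. Hence $u_j$ is not adjacent to $v_i$. It is not adjacent to the rest of $Y(y)$ either, since $L$ is independent. By (2), $f(X(x)\cup Y(y))\le\alpha$.

Part (a) now follows from Lemma 3(a). For (b), run $O(\gamma^{-2})$ independent copies of the protocol of Lemma 3(b) in parallel, and compare the frequency of output 1 with $(\alpha+\beta)/2$. Chebyshev's inequality bounds the error. Since the schedule is fixed, the number of messages does not grow. □

## VII. Lower Bounds for General Segments

### A. Factorizations of Any Width

We need functions that have small covers but are hard to compute. Iterated AND-OR formulas were used for a similar purpose, against decision trees, in [15].

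Let $\varphi_0$ be a single variable. Given integers $a_j\ge2$, let $\varphi_{j+1}$ be an OR of $a_j$ ANDs, each of $a_j$ copies of $\varphi_j$, with all copies on disjoint variables. For a formula $\varphi$, put $\varphi^\wedge(x,y)=\varphi(x\wedge y)$ and $\varphi^\vee(x,y)=\varphi(x\vee y)$, where the operations are coordinatewise.

*Lemma 5:* Let $\circ\in\{\wedge,\vee\}$. The function $\varphi_0^\circ$ is 2-coverable. If $\varphi_j^\circ$ is $2^t$-coverable, then $\varphi_{j+1}^\circ$ is $2^{a_j(t+\log a_j)}$-coverable.

Theorem 4 shows that the cost in Theorem 1 is optimal. It applies to multiplicative factorizations as well as to BN segments.

*Theorem 4:* For all sufficiently large $n$, there is a split graph on $n$ causes with the following property. If $\alpha=n^{-\log n}$ and $\beta=1-\alpha$, then every junction tree of every factorization of every weakly admissible table has cost $n^{\Omega(\log n)}$.

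For single-causals such as $0.4$ and $0.6$, we use the following result.

*Fact 1 (Leonardos and Saks [16]):* Let $\varphi$ be a read-once AND-OR formula with $m$ variables and depth $d$. For at least one of $\varphi^\wedge$ and $\varphi^\vee$, every randomized protocol with error at most $1/3$ uses $\Omega(m/8^d)$ bits.

*Theorem 5:* For all sufficiently large $n$, there is a split graph on $n$ causes with the following property. For all $0<\alpha<\beta<1$, the cost $K$ of every junction tree of every BN segment of every weakly admissible table satisfies
$$\log K\ge\gamma^2\log^2n\big/2^{O(\log^*n)}.$$

### B. Segments of Fixed Width

In $k$-step *pointer chasing*, the players hold maps $x,y$ from $\{1,\dots,m\}$ to itself. Let $z_0=1$, $z_1=x(z_0)$, $z_2=y(z_1)$, and so on alternately. The output is the parity of $z_k$.

*Fact 2 ([17], [18]):* For each fixed $k\ge3$, every randomized protocol for $k$-step pointer chasing with error at most $1/3$ and at most $k-2$ messages uses $\Omega(m)$ bits. The constant depends on $k$.

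Theorem 6 shows that the dependence on the width in Theorem 1 has the right form.

*Theorem 6:* For each fixed $w\ge1$ and all sufficiently large $n$, there is a split graph on $n$ causes with the following property. For all $0<\alpha<\beta<1$, every junction tree of width at most $w$, for any BN segment of any weakly admissible table, has cost
$$2^{\Omega(\gamma^2n^{1/(3w+12)})}.$$
The constant depends only on $w$.

## VIII. Discussion and Conclusion

### A. Discussion on Representational Issues

The lower bounds rely on groups inheriting the interactions of their members, in the weak form (1) and (2). If only pairs were constrained, a chain that remembers the first two active causes would suffice.

The bounds concern junction trees. The number of parameters alone is no obstacle when the shape is unrestricted. Connectivity of the active set is a switch, and a polynomial-size circuit computes it, so some admissible table always has a polynomial-size BN segment. We prove no lower bound for arbitrary inference algorithms or for unstructured sum-product networks.

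The table (3) establishes what the qualitative requirements cost. It generally differs from the NAT table when the graph is a cograph, and we make no claim about its fit to data.

Two quantitative gaps remain. One is the factor $2^{O(\log^*n)}$ in Theorem 5. The other is the constant in the exponent $\Theta(1/w)$.

### B. Conclusion

Trans-causalization gives linear-size junction trees for binary NAT models, and hence for all cograph interaction patterns. No choice of local model that respects the inherited interactions extends this to all patterns at polynomial cost. The optimal worst-case cost is $n^{\Theta(\log n)}$, and it rises to $2^{\Theta(n)}$ if the tree shape is retained. Some restriction on the interaction pattern, such as the one that NAT models make, is therefore necessary for polynomial cost with arbitrary single-causals.

## Supplementary Materials

### Proof of Lemma 1

Both cases of (3) give $p_c$ on $\{c\}$. For every nonempty $X$,
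$$\prod_{c\in X}p_c\le f_b(X)\le1-\prod_{c\in X}(1-p_c).$$
If all pairs across $X$ and $Y$ are adjacent, then $b(X\cup Y)=1$, and $f_b(X\cup Y)$ exceeds the right-hand side. If none is adjacent, then $b(X\cup Y)=0$, and $f_b(X\cup Y)$ is strictly below the left-hand side. □

### Proof of Lemma 2

All parts are immediate if $A$ or $B$ is empty, so assume that neither is.

(a) Each recorded member of $A$ deletes at least $|B|/M$ members of $B$, so there are at most $M$ of them. The same holds with the roles exchanged. At any time, $A^\circ$ consists of the members of $A$ adjacent to all recorded members of $B$. Likewise, $B^\circ$ consists of the members of $B$ adjacent to no recorded member of $A$.

(b) At most $|A'||B|/M$ pairs of $A'\times B'$ are adjacent, and at most $|B'||A|/M$ are not. These two counts add up to $|A'||B'|$.

(c) The cause $v$ is adjacent to every recorded member of $B$, so it stays in $A^\circ$. If $v$ was recorded, it has no neighbor in the final $B^\circ$. Otherwise, it had fewer than $|B|/M$ neighbors in $B^\circ$ when it was visited, and $B^\circ$ only shrinks. In both cases $v\in A'$. The argument for $u$ is symmetric. □

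### Proof of Theorem 1

*The switch.* Let $X\ne\emptyset$, and let $v_0$ be its first cause. Let $A$ consist of the neighbors of $v_0$ in $G$, and let $B=C\setminus(A\cup\{v_0\})$. Perform $r$ scans with $M=\lceil2n^{2/r}\rceil$, each starting from the output of the previous one. Put $b(X)=1$ iff the final $A$ is nonempty.

Initially $|A||B|<n^2$. By Lemma 2(b), the final product is less than 1, so one of the final sets is empty.

Suppose that $X$ is a join, and take $v$ in the part that does not contain $v_0$. Then $v\in A$. Members of $X\cap B$ are not adjacent to $v_0$, so they lie in the part of $v_0$ and are adjacent to $v$. By Lemma 2(c), $v$ survives all scans. Hence $b(X)=1$.

Suppose that $X$ is a union, and take $u$ in the part that does not contain $v_0$. Symmetrically, $u\in B$, it is adjacent to none of $X\cap A$, and it survives all scans. The final $A$ is then empty, so $b(X)=0$.

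Thus $b$ is a switch, and $f_b$ is admissible by Lemma 1.

*The segment.* For $1\le j\le r$ and $1\le i\le n$, let $h_{j,i}$ be the state of scan $j$ after cause $c_i$. It holds the first active cause seen, if any, and the recorded set. Its parents are $c_i$, the variable $h_{j,i-1}$ if $i>1$, and $h_{1,n},\dots,h_{j-1,n}$. By Lemma 2(a), these parents determine the update. The first scan can start when it meets $v_0$, because all earlier causes are inactive. CPT rows for impossible parent configurations are arbitrary.

The last scan also draws, for each active cause $c$, an independent bit with success probability $p_c$. Its state keeps the OR and the AND of these bits.

The effect has parents $h_{1,n},\dots,h_{r,n}$, which determine $b(X)$. It is inactive if no cause is active. Otherwise, it equals the OR if $b(X)=1$ and the AND if $b(X)=0$. This is a BN segment for $f_b$.

*The junction tree.* Use the chain of clusters
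$$\{c_i\}\cup\{h_{j,i-1},\,h_{j,i},\,h_{j,n}:1\le j\le r\},\qquad i=1,\dots,n,$$
omitting $h_{j,0}$ and adding $e$ to the last cluster. Each family lies in a cluster, and running intersection holds. Each cluster has at most $3r+1$ variables. Each auxiliary variable has at most $4(n+1)^{2M+1}$ values. The cost is therefore $2^{O(rM\log n)}$, and $M\le3n^{2/r}$. □

### Proof of Theorem 2

*The graph.* Let $m=\lfloor n/4\rfloor\ge8$ and $d=100$. There is a bipartite graph $E$ with $m$ vertices per side and maximum degree at most $d$, in which any two sets of size at least $m/8$ on opposite sides are joined by an edge. Indeed, the union of $d$ random perfect matchings misses a given pair of such sets with probability at most $(7/8)^{dm/8}<4^{-m}$, and there are at most $4^m$ pairs.

Take classes $V_0,\dots,V_3$ of size $m$, indexed modulo 4. Make $H=V_0\cup V_2$ a clique and $V_1\cup V_3$ independent. Between $V_i$ and $V_{i+1}$, place a copy of $E$ if $i$ is even, and the bipartite complement of a copy of $E$ if $i$ is odd. Any remaining causes are isolated and are kept inactive.

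*The variable.* Consider a tree-shaped segment, and count each variable among its own ancestors. Call a variable *heavy* if its ancestors include at least $m/4$ members of some class. The effect is heavy, and no cause is. Choose a heavy variable $h$ with no heavy parent.

Since $h$ has at most two parents, its ancestors include fewer than $m/2$ members of each class. Hence $h$ is auxiliary. For some $i$, the set $U$ of its ancestors in $V_i$ has size at least $m/4$. The set $W$ of its non-ancestors in $V_{i+1}$ has size more than $m/2$.

A maximal matching of the copy of $E$ between $U$ and $W$ has more than $m/8$ edges, since otherwise the unmatched vertices would span an edge. Each matching edge is joined by $E$ to fewer than $2d$ others. Greedy selection gives $v_1,\dots,v_k\in U$ and $u_1,\dots,u_k\in W$, with $k\ge m/(16d)$, such that $v_au_l\in E$ iff $a=l$.

*The forced values.* For $I\subseteq\{1,\dots,k\}$, let $f(I,l)$ be the table entry for the active set $\{v_a:a\in I\}\cup\{u_l\}$.

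Let $i$ be even. If $l\in I$, then $v_l\in H$ is adjacent to all other active causes, so $f(I,l)\ge\beta$. If $l\notin I$, then $u_l\notin H$ is adjacent to none of them, so $f(I,l)\le\alpha$.

Let $i$ be odd. If $l\in I$, then $v_l\notin H$ is adjacent to no other active cause, so $f(I,l)\le\alpha$. If $l\notin I$, then $u_l\in H$ is adjacent to all of them, so $f(I,l)\ge\beta$.

Choose $I$ uniformly. Put $\sigma_l=1$ in the cases with bound $\beta$, and $\sigma_l=-1$ otherwise. The $\sigma_l$ are independent uniform signs, and
$$\mathbb E\sum_{l}\sigma_lf(I,l)\ge k\gamma/2.$$

*The domain size.* Let $h$ have $N$ values. Its ancestors influence $e$ only through $h$, so
$$f(I,l)=\sum_\theta P(h=\theta\,|\,I)\,g_l(\theta)$$
for some $g_l(\theta)\in[0,1]$ that do not depend on $I$. Massart's lemma [19] states that, for $N$ vectors of Euclidean norm at most $R$, the expected maximum inner product with a uniform sign vector is at most $R\sqrt{2\ln N}$. Hence
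$$k\gamma/2\le\mathbb E\max_\theta\sum_l\sigma_lg_l(\theta)\le\sqrt{2k\ln N}.$$
Therefore $\ln N\ge k\gamma^2/8=\Omega(\gamma^2n)$. □

### Proof of Lemma 3

For each cause $c$, attach a new leaf $\{c\}$ to a cluster that contains $c$. Replace each cluster of degree above three by a tree of copies of degree at most three.

Some edge now has at least one third of the leaves of $H$ on each side. Otherwise, direct each edge toward its side with more than two thirds of them, and consider a sink. Each of its at most three branches holds fewer than $|H|/3$ of these leaves. This is impossible, also when the sink is itself such a leaf, because $|H|\ge2$.

One side of this edge holds at least half of the leaves of $L$. Let $C_B$ consist of the causes whose leaves are on that side, and let $C_A$ consist of the rest. Let $S$ be the intersection of the two clusters at the edge. It has at most $w+1$ variables and at most $K$ configurations. Every variable that occurs on both sides lies in $S$. Assign each potential to a cluster that contains its scope.

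(a) Fix the value of each cause by an indicator potential at its leaf, and fix $e$ to be active by another indicator. Summing out the variables outside $S$ on each side gives
$$f(X\cup Y)=\sum_\theta\lambda_\theta(X)\rho_\theta(Y),$$
where $\theta$ ranges over the configurations of $S$.

(b) Each player owns the causes whose leaves, and the other variables whose CPTs, are on that player's side. The variables are processed in a topological order. The owner reads the value of a cause, or samples any other variable from its CPT, and announces the value if the variable is in $S$.

A parent owned by the other player occurs on both sides, so it has already been announced. The procedure therefore samples the segment correctly. Finally, the owner of $e$ announces its value. A variable with $D\ge2$ values takes $\lceil\log D\rceil\le2\log D$ bits, which gives the stated bounds. □

### Proof of Lemma 4

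Let $q$ be the least power of two with $q\ge24s\ln(2^{14}s)$. For large $n$, we have $q^2\le s^3\le n$. Split the field $\mathbb F_q$ into two halves. Let $H$ and $L$ be the sets of points of $\mathbb F_q^2$ whose first coordinates lie in the first and second half, respectively. Make $H$ a clique and $L$ independent, and add $n-q^2$ isolated causes.

There are $q^2$ nonvertical lines. Each has $q/2$ points in $H$ and $q/2$ in $L$. Each pair in $H\times L$ lies on exactly one of them.

For each such line and each point on it, choose an independent uniform label in $\{1,\dots,s\}$. Make $v\in H$ and $u\in L$ adjacent iff $T_{ij}=1$, where $i$ and $j$ are their labels on their common line.

Fix $H'$ and $L'$ as in the statement. Summing over the nonvertical lines $\ell$,
$$\sum_\ell|\ell\cap H'|\,|\ell\cap L'|=|H'||L'|\ge\tfrac16\,q^2(q/2)^2.$$
Each term is at most $(q/2)^2$. Hence at least $q^2/12$ terms are at least $(q/2)^2/12$. Each of the corresponding lines has at least $q/24$ points in $H'$ and at least $q/24$ in $L'$.

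On such a line, the probability that some label is missing from $\ell\cap H'$ or from $\ell\cap L'$ is at most
$$2s\exp(-q/(24s))\le2^{-13}.$$
If no label is missing, the line supplies the required causes. Different lines have independent labels, so all of these lines fail with probability at most $2^{-13q^2/12}$. There are at most $2^{q^2}$ pairs $(H',L')$. By the union bound, some labeling works for all of them. □

### Proof of Lemma 5

For each of $x\wedge y$ and $x\vee y$, one preimage is a rectangle, and the other is a union of two.

Write $a=a_j$. Consider an AND of $a$ copies of $\varphi_j^\circ$. Its 1-inputs are covered by choosing a 1-rectangle for each copy, which gives at most $2^{at}$ rectangles. Its 0-inputs are covered by choosing one copy and a 0-rectangle for it, which gives at most $a2^t$.

Dually, an OR of $a$ such ANDs needs at most $a2^{at}$ rectangles for its 1-inputs, and at most $(a2^t)^a$ for its 0-inputs. Both numbers are at most $2^{a(t+\log a)}$. □

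### Proof of Theorem 4

Take all $a_j=2$. By Lemma 5 and induction, $\varphi_j^\wedge$ is $2^{3\cdot2^j-2}$-coverable. Choose the largest $j$ with $9\cdot2^j\le\log n$, and put $F=\varphi_j^\wedge$. Then $F$ is $n^{1/3}$-coverable. The number $m=4^j$ of variables of $\varphi_j$ satisfies
$$\frac{\log^2n}{324}<m\le\frac{\log^2n}{81}.$$
Take the graph of Theorem 3. If a junction tree has cost $K$, part (a) gives a matrix $\tilde F$ of rank at most $K$ with $|\tilde F(x,y)-F(x,y)|\le\alpha$ for all $x,y$.

We bound its rank by a perturbed form of the monomial count of [20]. Let $\mu_j$ be the number of monomials in the multilinear polynomial of $\varphi_j$. This polynomial has integer coefficients and no constant term. For such polynomials $P,Q$ on disjoint variables, AND gives $PQ$ and OR gives $P+Q-PQ$, with no cancellation. Hence $\mu_0=1$ and $\mu_{j+1}=2\mu_j^2+\mu_j^4$. It follows that $\mu_j\ge3^{m/4}$ for $j\ge1$.

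Identify inputs and monomials with subsets of the $m$ variables. Let $Z(x,I)=1$ if $I\subseteq x$, and $Z(x,I)=0$ otherwise. Then $F=ZDZ^{\top}$, where $D$ is the diagonal matrix of the coefficients. By Möbius inversion, the entries of $Z^{-1}$ lie in $\{0,1,-1\}$. Therefore each entry of $Z^{-1}\tilde F(Z^{-1})^{\top}$ differs from the corresponding entry of $D$ by at most $4^m\alpha$.

Restrict this matrix to the $\mu_j$ rows and columns where $D$ is nonzero. The diagonal entries of $D$ there have absolute value at least 1. The total perturbation in each row is at most $8^m\alpha<1$. The restricted matrix is thus strictly diagonally dominant, and hence nonsingular. We conclude that
$$K\ge\mu_j\ge3^{m/4}=n^{\Omega(\log n)}.\qquad□$$

### Proof of Theorem 5

Put $\tau=(\log n)/3$ and $t_0=1$. While $t_j\le\tau/4$, set
$$a_j=\min\{2^{t_j},\lfloor\tau/(2t_j)\rfloor\}\ge2,\qquad t_{j+1}=2a_jt_j.$$
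Each step either gives $t_{j+1}\ge2^{t_j}$, or gives $t_{j+1}>\tau/2$ and is the last. So the process stops after $J=O(\log^*n)$ steps, with $\tau/4<t_J\le\tau$.

Since $\log a_j\le t_j$, Lemma 5 shows that both $\varphi_J^\wedge$ and $\varphi_J^\vee$ are $2^{t_J}$-coverable, and hence $n^{1/3}$-coverable. The formula $\varphi_J$ has depth $2J$, and its number of variables is
$$\prod_{j<J}a_j^2=t_J^2/4^J.$$
By Fact 1, one of the two functions needs $\Omega(t_J^2/256^J)=\log^2n/2^{O(\log^*n)}$ bits. Apply Theorem 3(b) to that function. □

### Proof of Theorem 6

Put $k=w+4$ and $m=\lfloor n^{1/(3k)}\rfloor$, and let $F$ be $k$-step pointer chasing. The inputs that produce a given sequence $(z_1,\dots,z_k)$ form a rectangle, on which $F$ is constant. There are at most $m^k\le n^{1/3}$ such sequences, so $F$ is $n^{1/3}$-coverable.

Take the graph of Theorem 3. By part (b), a junction tree of width at most $w$ and cost $K$ gives a protocol with at most $k-2$ messages and $O(\gamma^{-2}\log K)$ bits. By Fact 2, $\log K=\Omega(\gamma^2m)$. □
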